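# Following the Turnpike without a Forecast: The Optimal Competitive Ratio in Linear-Quadratic Control with Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The turnpike of a nonhomogeneous stochastic linear-quadratic problem with regime switching is computed from a backward equation. It therefore requires the nonhomogeneous terms to be known in advance as stochastic processes. This paper determines what is lost when they are only observed as they occur. The system is stabilizable, the cost is a positive definite tracking cost, and the data are arbitrary adapted, locally square-integrable processes. The best worst-case ratio between the cost of a forecast-free strategy and the optimal cost is $1+\kappa^*$, where $\kappa^*$ is the infimal level of a matrix-valued storage process dominating the Riccati solution. One linear strategy attains this ratio for all horizons. No strategy, linear or not, does better, even for the ergodic cost and bounded forcing. For a scalar state, $\kappa^*$ is the value of a semidefinite program. Without multiplicative noise, it is an infimum of such values. In dimension two, the natural extension of the deterministic formula can fail by an arbitrarily large factor, and so can linear strategies whose coefficients depend only on the current regime.

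**Keywords.** Turnpike property, regime switching, linear-quadratic control, competitive ratio, nonanticipative strategy, dissipativity.

**AMS 2020 Mathematics Subject Classification.** 49N10, 93E20, 93B36, 68W27.

## 1. Introduction

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space carrying a one-dimensional Brownian motion $W$ and an independent Markov chain $\alpha$ on $\mathcal M=\{1,\dots,m_0\}$. The chain starts from a fixed regime $\imath$, and its generator satisfies $\lambda_{ij}>0$ for $i\ne j$. Let $\mathbb F=(\mathcal F_t)$ be the augmented filtration of $(W,\alpha)$. Consider the state equation
$$dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=x,\tag{1.1}$$
with $X\in\mathbb R^n$ and $u\in\mathbb R^m$. Matrices defined on $\mathcal M$ are evaluated at $\alpha(t)$ unless an argument is shown. Write $w=(X,u)$ and $|y|_M^2=\langle My,y\rangle$. The cost is
$$J_T(x,d;u)=\mathbb E\int_0^T|w+\rho|_{\mathbf Q}^2\,dt,\qquad \mathbf Q=\begin{pmatrix}Q&S^\top\\ S&R\end{pmatrix}.\tag{1.2}$$
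We call $d=(b,\sigma,\rho)$ the *datum*. Data and controls range over the spaces $\mathscr D$ and $\mathscr U$ of progressively measurable processes that are square integrable on every $[0,T]\times\Omega$. Setting $(q,r)=\mathbf Q\rho$ shows that (1.2) is twice the cost of Mei, Wang and Yong [1], plus a term independent of $u$. The following hypotheses are in force throughout.

**(H1)** $\mathbf Q(i)$ is positive definite for every $i\in\mathcal M$.

**(H2)** The system is stabilizable: some feedback $u=\Theta(\alpha)X$ makes (1.1) mean-square stable when $b=\sigma=0$.

**Problem (LQ)$_T$.** Given $x$ and $d$, minimize $J_T(x,d;u)$ over $u\in\mathscr U$.

Denote its value by $V_T(x,d)$ and its optimal pair by $\bar w_T$. The turnpike property says that $\bar w_T$ stays close, away from the endpoints, to a pair $\bar w_\infty$ that does not depend on $T$. It was proved for constant data in [3], for periodic data in [4], and for homogeneous switching systems in [2]. The paper [1] allows general adapted data, and [5] extends this to mean-field systems.

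The turnpike of [1] removes the need to know the horizon. However, its feedforward term solves an infinite-horizon backward stochastic differential equation (BSDE) driven by $d$. To compute it, the controller must know how all future values of $d$ depend on $(W,\alpha)$. For constant or periodic data this is a modest requirement, but for general adapted data it is a complete stochastic forecast. We ask how closely the turnpike can be followed without one.

For fixed $x$, a *forecast-free strategy* is a Borel map $\Gamma:\mathscr D\to\mathscr U$ such that, for every stopping time $\tau$,
$$d=d'\ \text{on }[0,\tau)\quad\Longrightarrow\quad\Gamma d=\Gamma d'\ \text{on }[0,\tau).$$
Equalities of processes hold $dt\otimes d\mathbb P$-almost everywhere. This is the notion of nonanticipative strategy used in stochastic differential games [9]. It allows arbitrary nonlinear use of the observed past of $W$, $\alpha$ and $d$. The *ratio* of $\Gamma$ is the smallest $c$ such that $J_T(x,d;\Gamma d)\le c\,V_T(x,d)$ for all $T$ and $d$.

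**Problem (FF).** Find the smallest ratio of a forecast-free strategy.

For discrete-time systems with deterministic coefficients, this is the competitive control problem. Goel and Hassibi [6] reduced it to $H_\infty$ control. Sabag, Lale and Hassibi [7] reduced the time-invariant case to Nehari's problem and obtained an eigenvalue formula. Nonlinear controllers give no improvement there; see [7, 8]. These reductions rest on factorizations of deterministic transfer operators. I know of no solution with regime switching or multiplicative noise.

We prove the following.

- **General case.** The answer to Problem (FF) is $1+\kappa^*$, with $\kappa^*$ as in Definition 3.1. The same constant is sharp for the ergodic cost, and $\kappa^*$ measures the unavoidable distance from the turnpike (Theorem 4.1, Corollary 4.2).
- **Computable cases.** We have $\kappa_S\le\kappa^*\le\kappa_M$. Here $\kappa_S$ extends the deterministic formula by means of stopping times, and $\kappa_M$ is the value of a semidefinite program. The three numbers agree if $n=1$. If $C=D=0$, then $\kappa^*$ is an infimum of values of finite semidefinite programs (Propositions 5.1 and 5.3).
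- **The effect of switching.** Both $\kappa^*/\kappa_S$ and $\kappa_M/\kappa^*$ are unbounded over systems with $n=2$ and $C=D=0$. In particular, remembering past regimes can improve a linear strategy by an arbitrarily large factor (Theorem 5.4).

Storage functions are due to Willems [10]. Controllers depending on past regimes were used for disturbance attenuation by Lee and Dullerud [11]. Our lower bound uses the argument behind the van Trees inequality [12].

Section 2 collects facts about the optimal control. Section 3 constructs a strategy, and Section 4 proves its optimality. Section 5 evaluates $\kappa^*$, and Section 6 contains concluding remarks. The longer proofs are in Section 7. The letter $K$ denotes a constant that may change from line to line.

## 2. Optimal Control with a Known Datum

For $M:\mathcal M\to\mathbb S^n$ and $w=(x,u)$, put
$$\mathcal L_M(i,w)=2\langle M(i)x,A(i)x+B(i)u\rangle+|C(i)x+D(i)u|^2_{M(i)}+\sum_j\lambda_{ij}|x|^2_{M(j)}.$$
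We use two known results. The second is needed only for Corollary 4.2.

**Proposition 2.1.**

(i) ([1, Proposition 3.4], [2].) *The algebraic Riccati equation has a positive definite solution $P$ whose feedback $\Theta$ is exponentially mean-square stabilizing. With $\tilde R=R+D^\top PD$,*
$$\mathcal L_P(i,w)+|w|^2_{\mathbf Q(i)}=|u-\Theta(i)x|^2_{\tilde R(i)}.$$

(ii) ([1, Theorem 4.1 and Section 5.2].) *Suppose that*
$$\sup_t\mathbb E\int_t^{t+1}|d|^2ds<\infty.\tag{2.1}$$
*Then $V_T=O(T)$, and the turnpike $\bar w_\infty$ started at $x$ satisfies $\mathbb E\int_0^T|\bar w_T-\bar w_\infty|^2dt=o(T)$.*

When $\sigma=0$, Itô's formula and (i) give
$$\mathbb E|X(t)|_P^2+\mathbb E\int_s^t|w|^2_{\mathbf Q}=\mathbb E|X(s)|_P^2+\mathbb E\int_s^t\big(|u-\Theta X|^2_{\tilde R}+2\langle PX,b\rangle\big).\tag{2.2}$$

In the rest of this section $d=(b,0,0)$, which we abbreviate to $b$. Let $\mathcal B,\mathcal U,\mathcal W$ be the spaces of progressive square-integrable processes on $[0,\infty)$ with values in $\mathbb R^n,\mathbb R^m,\mathbb R^{n+m}$. Their norms are weighted by $I,\tilde R,\mathbf Q$, respectively. A subscript $t$ denotes the subspace of processes vanishing on $[0,t)$.

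Write $u=\Theta X+v$. For $\xi\in L^2_{\mathcal F_t}$, $b\in\mathcal B_t$ and $v\in\mathcal U_t$, the pair started from $X(t)=\xi$, extended by zero before $t$, has the form
$$w=\mathcal E_t\xi+\mathcal Gb+\mathcal Iv.$$
By stability, these three operators are bounded into $\mathcal W$. By (2.2),
$$\|\mathcal E_t\xi+\mathcal Iv\|^2=\mathbb E|\xi|_P^2+\|v\|^2.\tag{2.3}$$
Thus $\mathcal I$ is an isometry and $\mathcal E_t\xi\perp\mathcal I\mathcal U_t$. Set
$$\mathcal T=-\mathcal I^*\mathcal G,\qquad V(x,b)=\|\mathcal E_0x+(\mathcal G+\mathcal I\mathcal T)b\|^2.$$
Orthogonal projection gives
$$\|\mathcal E_0x+\mathcal Gb+\mathcal Iv\|^2=V(x,b)+\|v-\mathcal Tb\|^2.\tag{2.4}$$
So $V$ is the infinite-horizon value, and $\mathcal Tb$ is the optimal feedforward term.

If $b$ vanishes after $T$, the left side of (2.4) equals $J_T+\mathbb E|X(T)|_P^2+\|v1_{[T,\infty)}\|^2$. Hence $\mathcal Tb$ also vanishes after $T$. For any locally square-integrable $b$ and $u$, it follows that
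$$J_T(x,b;u)+\mathbb E|X(T)|_P^2=V(x,b1_{[0,T)})+\|v1_{[0,T)}-\mathcal T(b1_{[0,T)})\|^2.\tag{2.5}$$
In particular, $V_T(x,b)\le V(x,b1_{[0,T)})$.

## 3. Storage Processes and a Forecast-Free Strategy

A *free pair from time $s$* is a solution $w=(X,u)$ of the equation in (1.1) on $[s,\infty)$ with $b=\sigma=0$, $X(s)\in L^2_{\mathcal F_s}$ and $u\in\mathscr U$.

**Definition 3.1.** A *storage process of level $\kappa>0$* is a bounded, adapted, right-continuous $\mathbb S^n$-valued process $\Pi$ such that $\Pi(t)\ge P(\alpha(t))$ and
$$\mathbb E|X(t)|^2_{\Pi(t)}\le\mathbb E|X(s)|^2_{\Pi(s)}+\kappa\,\mathbb E\int_s^t|w|^2_{\mathbf Q}\tag{3.1}$$
for all $s\le t$ and all free pairs from time $s$. Let $\kappa^*$ be the infimum of all such levels.

The process $P(\alpha)$ is a storage process for large $\kappa$, so $\kappa^*<\infty$. Multiplying free pairs by indicators shows that (3.1) is equivalent to the supermartingale property of $|X|_\Pi^2-\kappa\int|w|^2_{\mathbf Q}$. We first extend (3.1) to forced pairs, without differentiating $\Pi$.

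**Lemma 3.2.** *Let $\Pi$ be a storage process of level $\kappa$. If $w=(X,u)$ solves (1.1) with $x=0$ and $\sigma=0$, then*
$$\mathbb E|X(T)|^2_{\Pi(T)}\le\mathbb E\int_0^T\big(\kappa|w|^2_{\mathbf Q}+2\langle\Pi X,b\rangle\big)dt.$$

*Proof.* Let $t_k=kT/N$ and $F_k=\int_{t_{k-1}}^{t_k}b\,dt$. Let $X^N$ start at $0$, follow the free equation with control $u$ between grid points, and jump by $F_k$ at $t_k$. Gronwall's inequality gives $\sup_{t\le T}\mathbb E|X^N(t)-X(t)|^2\le K/N$.

Apply (3.1) on each interval. At $t_k$, the jump increases $|X^N|_\Pi^2$ by at most $2\langle\Pi(t_k)X^N(t_k),F_k\rangle$. Therefore
$$\mathbb E|X^N(T)|^2_{\Pi(T)}\le\mathbb E\int_0^T\big(\kappa|(X^N,u)|^2_{\mathbf Q}+2\langle\Pi(\hat t)X^N(\hat t),b(t)\rangle\big)dt,$$
where $\hat t$ is the first grid point after $t$. Let $N\to\infty$, using the boundedness and right-continuity of $\Pi$. ∎

Fix $\kappa>\kappa^*$ and put $c=1+\kappa$. Take a storage process of level $\kappa'<\kappa$ and multiply it by $\kappa/\kappa'$. This gives a storage process $\Pi$ of level $\kappa$ for which $\Delta=\Pi-P$ has a bounded inverse.

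Write $\rho=(\rho_1,\rho_2)\in\mathbb R^n\times\mathbb R^m$ and $Q_0=Q-S^\top R^{-1}S$. Couple (1.1) with
$$\begin{aligned}
\theta_1&=\kappa(X+\rho_1)+cz,\\
u&=-\rho_2-\kappa^{-1}\big(R^{-1}S\theta_1+c\,\Theta z\big),\\
dz&=\big[(A+B\Theta)z-\Delta^{-1}Q_0\theta_1\big]dt+(C+D\Theta)z\,dW,\qquad z(0)=0.
\end{aligned}\tag{3.2}$$
This is a forward linear system with bounded coefficients. By pathwise uniqueness, it defines a forecast-free strategy $\Gamma_\kappa$, linear in $(x,d)$. It sees $b$ and $\sigma$ only through $X$.

**Proposition 3.3.** *For all $x$, $d$ and $T$, we have $J_T(x,d;\Gamma_\kappa d)\le(1+\kappa)V_T(x,d)$.*

*Proof.* Let $w$ be the pair produced by (3.2), and let $w'$ be any other pair with the same $x$ and $d$. Put
$$a=w+\rho,\quad \omega=w'-w,\quad \hat w=(z,\Theta z),\quad \theta=\kappa a+c\hat w,\quad f=\Delta^{-1}Q_0\theta_1.$$
The choice of $u$ gives $\mathbf Q\theta=(\Delta f,0)$.

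The pair $\omega$ is free and starts at $0$; call its state $y_0$. The pair $\omega-\hat w$ starts at $0$ and has forcing $b=f$, $\sigma=0$; call its state $y$. The term $u-\Theta X$ in (2.2) is the same for these two pairs. Subtracting the two identities (2.2), and applying Lemma 3.2 to $\omega-\hat w$, we obtain
$$0\le\mathbb E|y_0(T)|_P^2+\mathbb E|y(T)|^2_{\Delta(T)}\le\mathbb E\int_0^T\big(c|\omega-\hat w|^2_{\mathbf Q}-|\omega|^2_{\mathbf Q}+2\langle\omega-\hat w,\mathbf Q\theta\rangle\big)dt.$$
Since $c(\omega-\hat w)+\theta=c\omega+\kappa a$, the integrand equals
$$\tfrac1c|c\omega+\kappa a|^2_{\mathbf Q}-|\omega|^2_{\mathbf Q}-\tfrac1c|\theta|^2_{\mathbf Q}=\kappa|a+\omega|^2_{\mathbf Q}-\tfrac\kappa c|a|^2_{\mathbf Q}-\tfrac1c|\theta|^2_{\mathbf Q}.$$
As $a+\omega=w'+\rho$, the cost of $w$ is at most $c$ times that of $w'$. ∎

## 4. The Optimal Ratio and the Distance from the Turnpike

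**Theorem 4.1.** *Let* (H1) *and* (H2) *hold.*

(i) *There is a forecast-free strategy $\Gamma^*$, linear in $(x,d)$, such that for all $x$, $d$ and $T$,*
$$J_T(x,d;\Gamma^*d)\le(1+\kappa^*)V_T(x,d).$$

(ii) *Let $x\in\mathbb R^n$ and $0<\kappa<\kappa^*$. There are $\varepsilon,T_0,K>0$ with the following property. For every forecast-free strategy $\Gamma$ there is a datum $d=(b,0,0)$ with $|b|\le K$ such that*
$$J_T(x,d;\Gamma d)\ge(1+\kappa)V_T(x,d)+\varepsilon T\qquad\text{for all }T\ge T_0.$$

The constants in (ii) do not depend on $\Gamma$. Thus the lower bound also applies to a strategy designed for one known horizon $T\ge T_0$.

For the pair $w$ produced by a strategy, define
$$\delta_T=\frac1T\,\mathbb E\int_0^T|w-\bar w_\infty|^2_{\mathbf Q}\,dt,\qquad J_E=\liminf_{T\to\infty}\frac{J_T}T,\qquad V_E=\liminf_{T\to\infty}\frac{V_T}T.$$

**Corollary 4.2.** *Under* (2.1), *the strategy $\Gamma^*$ satisfies $J_E\le(1+\kappa^*)V_E$ and $\delta_T\le\kappa^*V_T/T+o(1)$. If $0<\kappa<\kappa^*$, every forecast-free strategy has a bounded datum for which*
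$$J_E>(1+\kappa)V_E\qquad\text{and}\qquad\liminf_{T\to\infty}\,(\delta_T-\kappa V_T/T)>0.$$

*Proof.* The process $\bar w_T+\rho$ is the element of least norm in an affine space. Hence $J_T-V_T=\mathbb E\int_0^T|w-\bar w_T|^2_{\mathbf Q}$. Combine this with Theorem 4.1 and Proposition 2.1(ii). ∎

The lower bound rests on two lemmas, proved in Section 7. Call a bounded linear map $L:\mathcal B\to\mathcal U$ *local* if, for every $t$ and $O\in\mathcal F_t$, it preserves the property of vanishing outside $[t,\infty)\times O$.

**Lemma 4.3.** *If a local map $L$ satisfies $\|Lb-\mathcal Tb\|^2\le\kappa_0V(0,b)$ for all $b\in\mathcal B$, then $\kappa^*\le\kappa_0$.*

**Lemma 4.4.** *Let $0<\kappa<\kappa^*$. There exist*

- *numbers $\ell,\varepsilon_0>0$ and sets $Z_l=[s_l,\infty)\times O_l$ with $O_l\in\mathcal F_{s_l}$, for $1\le l\le N$;*
- *bounded processes $e_l\in\mathcal B$ that vanish outside $Z_l$ and after time $\ell$;*
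- *an even, compactly supported probability density $\varphi$ on $\mathbb R^N$,*

*such that, with $b_g=\sum_lg_le_l$,*
$$\int\|\gamma(g)-\mathcal Tb_g\|^2\varphi(g)\,dg\ge\kappa\int V(0,b_g)\varphi(g)\,dg+\varepsilon_0.\tag{4.1}$$
*This holds for every Borel map $\gamma:\mathbb R^N\to\mathcal U$ such that, for each $l$, $1_{Z_l^c}\gamma(g)$ does not depend on $g_l$.*

*Proof of Theorem 4.1.* (i) Take $\kappa_k\downarrow\kappa^*$. By Proposition 3.3, the linear maps $\Gamma_{\kappa_k}$ are uniformly bounded between the separable $L^2$ spaces over each interval $[0,T]$. A diagonal subsequence converges in the weak operator topology for every $T$. Vanishing on $[0,\tau)$ is a weakly closed condition, and $J_T$ is weakly lower semicontinuous. The limit therefore has the required properties.

(ii) We use the objects of Lemma 4.4 and build $b$ in blocks of length $\ell$.

*Step 1. Restarting.* Let $H_k=\{\alpha(k\ell)=\imath\}$ and $\beta_k=\mathbb P(H_k)$. Irreducibility gives $\inf_k\beta_k>0$. Conditionally on $H_k$, the pair $(W,\alpha)$ restarted at $k\ell$ is a copy of the original one, independent of $\mathcal F_{k\ell}$.

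Regard a progressive process $f$ as a functional of $(W,\alpha)$. On $[k\ell,\infty)\times H_k$, let $\mathcal R_kf$ be the same functional of the restarted pair, delayed by $k\ell$. Elsewhere let it be zero. Then $\mathcal R_k^*\mathcal R_k=\beta_kI$, and $\mathcal R_k$ commutes with $\mathcal G$ and $\mathcal I$. Consequently,
$$\mathcal R_k^*\mathcal T\mathcal R_k=\beta_k\mathcal T,\qquad V(0,\mathcal R_kb)\le\beta_kV(0,b).\tag{4.2}$$

*Step 2. One more block.* Start with $b^0=0$. Suppose $b^k$ has been chosen and vanishes after $k\ell$. Let $v^k=(u-\Theta X)1_{[0,k\ell)}$ be the response of $\Gamma$ to $b^k$, and set
$$F_k=\|v^k-\mathcal Tb^k\|^2-\kappa V(x,b^k).$$
Try $b^{k+1}=b^k+\mathcal R_kb_g$, with $g$ distributed according to $\varphi$. Then $v^{k+1}=v^k+y(g)$, where $y(g)$ is supported in the new block. Splitting at time $k\ell$,
$$\|v^{k+1}-\mathcal Tb^{k+1}\|^2=\|v^k-\mathcal Tb^k-1_{[0,k\ell)}\mathcal T\mathcal R_kb_g\|^2+\|y(g)-1_{[k\ell,\infty)}\mathcal T\mathcal R_kb_g\|^2.$$
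Since $g$ is centered, the first term has average at least $\|v^k-\mathcal Tb^k\|^2$. By (4.2), the second term is at least $\beta_k\|\gamma(g)-\mathcal Tb_g\|^2$, where $\gamma=\beta_k^{-1}\mathcal R_k^*y$.

Changing $g_l$ changes the datum only on $\{\mathcal R_k1_{Z_l}=1\}$. This set has the form $[\tau,\infty)$ for a stopping time $\tau$. Hence $y(g)$ is unchanged off this set, and $\gamma(g)$ is unchanged off $Z_l$. So (4.1) applies.

By centering and (4.2), the average of $V(x,b^{k+1})$ is at most $V(x,b^k)+\beta_k\int V(0,b_g)\varphi\,dg$. Therefore the average of $F_{k+1}$ is at least $F_k+\beta_k\varepsilon_0$. Choose $g$ in the support of $\varphi$ with $F_{k+1}\ge F_k+\beta_k\varepsilon_0/2$.

This defines a process $b$, bounded independently of $\Gamma$, with $b1_{[0,k\ell)}=b^k$. By (2.5), its response satisfies
$$J_{k\ell}+\mathbb E|X(k\ell)|_P^2\ge(1+\kappa)V(x,b^k)+\varepsilon_1k-K\tag{4.3}$$
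for some $\varepsilon_1>0$ and all $k$.

*Step 3. Removing the terminal term.* Since $b$ is bounded, $V_T\le V(x,b1_{[0,T)})\le K_0T$ for $T\ge1$. If $J_T\ge((1+\kappa)K_0+1)T$, the desired inequality holds with any $\varepsilon\le1$.

Otherwise, for large $T$, some block $[(k-1)\ell,k\ell]\subset[T-\sqrt T,T]$ has cost at most $K\sqrt T$. The standard estimate for (1.1) on that block gives $\mathbb E|X(k\ell)|^2\le K\sqrt T$. Also, $\sqrt V$ is a bounded seminorm, so
$$V_T\le\big(V(x,b^k)^{1/2}+KT^{1/4}\big)^2\le V(x,b^k)+KT^{3/4}.$$
Now (4.3) yields
$$J_T\ge J_{k\ell}\ge(1+\kappa)V_T+\varepsilon_1T/\ell-KT^{3/4}.$$
None of the constants depends on $\Gamma$. ∎

## 5. Evaluation of the Constant

### 5.1. A lower and an upper bound

Define
$$\kappa_S=\sup\frac{\mathbb E|X(\tau)|_P^2}{\mathbb E\int_0^\tau|w|^2_{\mathbf Q}\,dt},$$
where the supremum runs over free pairs with $X(0)=0$ and bounded stopping times $\tau$, with $0/0=0$. Let $\kappa_M$ be the infimum of those $\kappa>0$ for which some $\Pi:\mathcal M\to\mathbb S^n$ satisfies
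$$\Pi(i)\ge P(i),\qquad\mathcal L_\Pi(i,w)\le\kappa|w|^2_{\mathbf Q(i)}\qquad\text{for all }i,w.\tag{5.1}$$
This is a semidefinite program in $(\kappa,\Pi)$.

Call a strategy for $x=0$ *Markov linear* if it has the form
$$u=H_1z+H_2d,\qquad dz=(H_3z+H_4d)\,dt+(H_5z+H_6d)\,dW,\qquad z(0)=0.$$
Here $z$ may have any finite dimension, and the matrices $H_k$ depend only on $\alpha(t)$.

**Proposition 5.1.**

(i) *We have $\kappa_S\le\kappa^*\le\kappa_M$, with equality throughout if $n=1$.*

(ii) *The infimum of the ratios of Markov linear strategies is $1+\kappa_M$.*

**Remark 5.2.** (1) If some $B(i)$ or $D(i)$ is nonzero, then $\kappa_S>0$. So a forecast has positive value whenever the control affects the state.

(2) Suppose $m_0=1$, $C=D=0$ and $(A,B)$ is controllable. Let $P_-<0$ be the minimal solution of the algebraic Riccati equation. By [10], the infimal cost of steering $0$ to $x$ is $|x|^2_{-P_-}$. Taking $\Pi=-\kappa P_-$ in (5.1) gives
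$$\kappa_S=\kappa^*=\kappa_M=\lambda_{\max}(-P_-^{-1}P).$$
This is the continuous-time counterpart of the formula in [7] for forcing in all state directions.

(3) If $n=m=m_0=1$, then
$$\kappa^*=P^2\,\frac{B^2+2BCD-2AD^2}{QR-S^2}.$$
Indeed, $\Pi=P$ is optimal in (5.1). Relative to $\mathbf Q$, the form $\mathcal L_P$ has smallest eigenvalue $-1$ by Proposition 2.1(i). The other eigenvalue is found from the determinant.

### 5.2. Systems without multiplicative noise

A *finite lift* of $\alpha$ is a generator $(\hat\lambda_{kl})$ on a finite set, together with a map $\pi$ from that set onto $\mathcal M$, such that
$$\sum_{l:\,\pi(l)=j}\hat\lambda_{kl}=\lambda_{\pi(k)j}\qquad\text{whenever }j\ne\pi(k).$$
In state $k$, use the coefficients, weights and matrix $P$ of regime $\pi(k)$. Then (5.1) defines a semidefinite program for the lift.

**Proposition 5.3.** *If $C=D=0$, then $\kappa^*$ is the infimum of the values of these programs over all finite lifts.*

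### 5.3. Neither bound has the right order

**Theorem 5.4.** *Among systems with $n=m=2$ and $C=D=0$ satisfying* (H1) *and* (H2):

(i) *the quotient $\kappa_M/\kappa^*$ is unbounded, even with four regimes;*

(ii) *the quotient $\kappa^*/\kappa_S$ is unbounded, if the number of regimes may grow.*

*The same holds for $(1+\kappa_M)/(1+\kappa^*)$ and $(1+\kappa^*)/(1+\kappa_S)$.*

The optimal feedback $\Theta$ for a known datum depends only on the current regime. Part (i) and Proposition 5.1(ii) show that this feature is lost once the forecast is withdrawn.

## 6. Concluding Remarks

The turnpike theorem makes knowledge of the horizon asymptotically worthless. Theorem 4.1 shows that knowledge of the datum retains a value, and identifies that value exactly in the worst case.

The strategy (3.2) is explicit for every $\kappa>\kappa^*$ once a storage process is given. At $\kappa^*$ itself, the strategy is obtained as a weak limit. The lower bound allows $b$ to act in every state direction, so restricting it to a subspace may lower the ratio. We have not obtained a convergent finite-dimensional approximation of $\kappa^*$ when $n\ge2$ and multiplicative noise is present.

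## 7. Proofs

### Proof of Lemma 4.3

Fix $\kappa>\kappa_0$, and put $c=1+\kappa$, $c_0=1+\kappa_0$ and $\mathcal A=\mathcal G+\mathcal IL$. By (2.4),
$$\|\mathcal Ab\|^2\le c_0\|\mathcal Gb+\mathcal Iv\|^2\qquad\text{for all }b,v.$$
For $\xi\in L^2_{\mathcal F_t}$, define
$$\psi_t(\xi)=\sup_{b\in\mathcal B_t,\ v\in\mathcal U_t}\Big(\|\mathcal Ab\|^2-c\,\|\mathcal E_t\xi+\mathcal Gb+\mathcal Iv\|^2\Big).$$

*Step 1. Two-sided bounds.* We claim that
$$\frac c\kappa\,\mathbb E|\xi|_P^2\le\psi_t(\xi)\le\frac{cc_0}{c-c_0}\,\mathbb E|\xi|_P^2.\tag{7.1}$$
The upper bound follows from (2.3) and the inequality $c_0\|y\|^2-c\|y+e\|^2\le\frac{cc_0}{c-c_0}\|e\|^2$.

For the lower bound, take $v=0$ and $b_h=-\frac c{\kappa h}\xi1_{[t,t+h)}$. As $h\downarrow0$, stability gives $\mathcal Gb_h\to-\frac c\kappa\mathcal E_t\xi$ in $\mathcal W$. By locality, $Lb_h\in\mathcal U_t$, so $\mathcal ILb_h\perp\mathcal E_t\xi$. Hence $\liminf\|\mathcal Ab_h\|\ge\frac c\kappa\|\mathcal E_t\xi\|$. Since $1-c/\kappa=-1/\kappa$, we obtain
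$$\psi_t(\xi)\ge\Big(\frac{c^2}{\kappa^2}-\frac c{\kappa^2}\Big)\mathbb E|\xi|_P^2=\frac c\kappa\,\mathbb E|\xi|_P^2.$$

*Step 2. Matrix representation.* A finite supremum of a quadratic form over a linear space of auxiliary variables is homogeneous of degree two and satisfies the parallelogram law. By (7.1), $\psi_t$ is therefore a bounded quadratic form.

For $O\in\mathcal F_t$, all operators in its definition commute with $1_O$ on the relevant subspaces. Thus the expression being maximized splits over $O$ and $O^c$. Since $\psi_t(0)=0$, this gives
$$\psi_t(\xi)=\psi_t(1_O\xi)+\psi_t(1_{O^c}\xi).$$
The self-adjoint operator representing $\psi_t$ consequently commutes with every $1_O$. It is multiplication by an $\mathcal F_t$-measurable symmetric matrix $\Psi(t)$. By (7.1), the matrices $\Pi_0(t)=\frac\kappa c\Psi(t)$ are uniformly bounded and dominate $P(\alpha(t))$.

*Step 3. Dissipation.* Follow a free pair on $[s,t)$, and then use arbitrary $b\in\mathcal B_t$ and $v\in\mathcal U_t$. This is an admissible choice in the definition of $\psi_s$. Hence
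$$\psi_s(X(s))\ge\psi_t(X(t))-c\,\mathbb E\int_s^t|w|^2_{\mathbf Q}.$$
So $\Pi_0$ satisfies (3.1).

*Step 4. Right-continuity.* Let $\Phi$ be the continuous invertible solution of $d\Phi=A\Phi\,dt+C\Phi\,dW$, $\Phi(0)=I$. For every $x$, the process
$$|\Phi(t)x|^2_{\Pi_0(t)}-\kappa\int_0^t|\Phi x|_Q^2$$
is a supermartingale. Almost surely, it has right limits along the rationals at all times. By polarization, $\Pi(t)=\lim_{r\downarrow t,\,r\in\mathbb Q}\Pi_0(r)$ exists. This process is bounded, adapted and right-continuous, and it dominates $P(\alpha)$. Dominated convergence preserves (3.1). Thus $\kappa^*\le\kappa$, and we let $\kappa\downarrow\kappa_0$. ∎

### Proof of Lemma 4.4

Enumerate as $(e_l)_{l\ge1}$ the processes $\mathbf e\,1_{[s,s')\times O}$. Here $\mathbf e$ is a coordinate vector, $s<s'$ are rational, and $O$ ranges over a countable family dense in $\mathcal F_s$. Their span is dense in $\mathcal B$. Put $Z_l=[s,\infty)\times O$.

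Call $h=(h_1,\dots,h_N)\in\mathcal U^N$ *admissible* if each $h_l$ vanishes outside $Z_l$. Let $G(h)$ be the Gram matrix of $(h_l-\mathcal Te_l)_{l\le N}$. Let $\mathbf V_N$ be the matrix of the quadratic form $g\mapsto V(0,b_g)$.

*Step 1. A finite obstruction.* Suppose that for every $N$, some admissible $h$ satisfies $G(h)\le\kappa\mathbf V_N$. For each $l$, the components $h_l$ are bounded uniformly in $N$. Diagonal weak limits give a sequence $(h_l)$, with $h_l$ vanishing outside $Z_l$, such that
$$\Big\|\sum g_l(h_l-\mathcal Te_l)\Big\|^2\le\kappa V\Big(0,\sum g_le_l\Big)$$
for all finite sums. Hence $e_l\mapsto h_l$ extends to a well-defined bounded linear map $L$, and $\|Lb-\mathcal Tb\|^2\le\kappa V(0,b)$.

By approximating events, $L(\mathbf e1_{[s,s')\times O'})$ vanishes outside $[s,\infty)\times O'$ for all rational $s<s'$ and all $O'\in\mathcal F_s$. Those processes with $s\ge t$ and $O'\subset O$ span a dense subspace of the processes supported in $[t,\infty)\times O$. So $L$ is local, which contradicts Lemma 4.3. Fix an $N$ for which no such $h$ exists, and choose $\ell$ so that $e_1,\dots,e_N$ vanish after $\ell$.

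*Step 2. Separation.* The set of matrices $M\in\mathbb S^N$ with $M\ge G(h)$ for some admissible $h$ is convex. It is closed by weak compactness, and it is invariant under adding positive semidefinite matrices. It does not contain $\kappa\mathbf V_N$. Thus some $\Sigma\ge0$ satisfies
$$\inf_h\operatorname{tr}(\Sigma G(h))>\kappa\operatorname{tr}(\Sigma\mathbf V_N).\tag{7.2}$$
Adding a small multiple of $I$, we may assume $\Sigma>0$.

*Step 3. Nonlinear maps.* For any $\delta>0$, there is a smooth, even, compactly supported density on $\mathbb R$ with Fisher information $1$ and variance at most $1+\delta$. To obtain it, cut off the square root of a Gaussian density smoothly, square, normalize and rescale. Let $\varphi$ be the density of $\Sigma^{1/2}$ times a vector of independent variables with this law. Its covariance is at most $(1+\delta)\Sigma$. Its score $\zeta=-\nabla\varphi/\varphi$ satisfies
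$$\int\zeta\zeta^\top\varphi\,dg=\Sigma^{-1},\qquad\int g\zeta^\top\varphi\,dg=I.$$

We may assume that the left side of (4.1) is finite. Put $h_l=\int\zeta_l\gamma\,\varphi\,dg$. Since $\int\partial_l\varphi\,dg_l=0$, the hypothesis on $\gamma$ makes $h$ admissible. Moreover,
$$\int\zeta_l(\gamma-\mathcal Tb_g)\,\varphi\,dg=h_l-\mathcal Te_l.$$
The components of $\Sigma^{1/2}\zeta$ are orthonormal in $L^2(\varphi)$. By Bessel's inequality, the left side of (4.1) is at least $\operatorname{tr}(\Sigma G(h))$. Finally, $\int V(0,b_g)\varphi\,dg\le(1+\delta)\operatorname{tr}(\Sigma\mathbf V_N)$. For small $\delta$, (7.2) gives (4.1). ∎

### Proof of Proposition 5.1

(i) Optional stopping gives $\kappa_S\le\kappa^*$. If $\Pi$ solves (5.1), Itô's formula shows that $\Pi(\alpha)$ is a storage process. Hence $\kappa^*\le\kappa_M$.

Now let $n=1$ and $\kappa>\kappa_S$. The quotient defining $\kappa_S$ is at most $\kappa_S$ for any initial regime $i$, as one sees by restarting at time $1$ on $\{\alpha(1)=i\}$. For the chain started at $i$, define
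$$U(i)=\sup\mathbb E\Big[|X(\tau)|_P^2-\kappa\int_0^\tau|w|^2_{\mathbf Q}\Big],$$
over free pairs with $X(0)=1$ and bounded stopping times. Taking $\tau=0$ gives $U\ge P$.

Subtract from $w$ the free pair $w^0$ with $X^0(0)=1$ and $u^0=\Theta X^0$. This pair satisfies $\mathbb E|X^0(\tau)|_P^2+\mathbb E\int_0^\tau|w^0|^2_{\mathbf Q}=P(i)$. Therefore
$$\big(\mathbb E|X(\tau)|_P^2\big)^{1/2}\le\Big(\kappa_S\,\mathbb E\int_0^\tau|w|^2_{\mathbf Q}\Big)^{1/2}+K,$$
and $U$ is finite.

For a fixed $k\in\mathbb R^m$, use $u=kX$ on $[0,h]$. Continue with $X(h)$ times a nearly optimal pair for regime $\alpha(h)$. This gives
$$U(i)\ge\mathbb E\Big[U(\alpha(h))X(h)^2-\kappa\int_0^h|w|^2_{\mathbf Q}\Big].$$
Letting $h\downarrow0$ proves (5.1) for $\Pi=U$ at $w=(1,k)$. Homogeneity and continuity extend it to all $w$. Hence $\kappa_M\le\kappa_S$.

(ii) For $\kappa>\kappa_M$, the storage process in (3.2) may be taken to be a function of $\alpha(t)$. The resulting strategy is Markov linear, with internal state $(X,z)$.

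Conversely, suppose a Markov linear strategy has ratio $1+\kappa_0$. Letting $T\to\infty$ shows that $Lb=u-\Theta X$ satisfies the hypotheses of Lemma 4.3. Fix $\kappa>\kappa_0$ in the proof of that lemma. Let $\bar\psi(x,i)$ be the supremum defining $\psi_0(x)$ when the chain starts at $i$.

Conditioning on $\mathcal F_t$ gives $\psi_t(\xi)\le\mathbb E\bar\psi(\xi,\alpha(t))$. For simple $\xi$, pasting restarted, nearly optimal choices of $(b,v)$ gives the reverse inequality. Thus $\Pi_0(t)=\Pi(\alpha(t))$ for $t>0$, for some $\Pi\ge P$. Apply (3.1) with $s=1$, initial state $x1_{\{\alpha(1)=i\}}$ and control $u1_{\{\alpha(1)=i\}}$, where $(x,u)$ is constant. Letting $t\downarrow1$ yields (5.1). Hence $\kappa_M\le\kappa_0$. ∎

### Proof of Proposition 5.3

Suppose $\hat\Pi$ is feasible at level $\kappa$ for a lift. Realize the lifted chain $\hat\alpha$ above $\alpha$, using independent clocks for jumps within a fibre and independent choices of the landing state when $\alpha$ jumps. By Itô's formula, $\hat\Pi(\hat\alpha)$ satisfies (3.1). Its average over the auxiliary randomness is a storage process. So $\kappa^*\le\kappa$.

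Conversely, let $\Pi$ be a storage process of level $\kappa$. Let $\mathcal K_i$ be the set of matrices $\mathbb E[\Pi(t)\mid O]$, where $t\ge0$, $O\in\mathcal F_t$, $\mathbb P(O)>0$ and $O\subset\{\alpha(t)=i\}$. This set is nonempty and bounded, and its elements dominate $P(i)$. For such a matrix $M$ and small $h>0$, put
$$M_j=\mathbb E\big[\Pi(t+h)\mid O\cap\{\alpha(t+h)=j\}\big]\in\mathcal K_j.$$

Apply (3.1) on $[t,t+h]$ with initial state $x1_O$ and constant control $u1_O$. Write $w=(x,u)$ and $f=A(i)x+B(i)u$. Since $C=D=0$, we have $\mathbb E\big[\,|X(t+h)-x-hf|\mid O\,\big]\le Kh^2|w|$. It follows that
$$h^{-1}\langle(M_i-M)x,x\rangle+2\langle M_ix,f\rangle+\sum_j\lambda_{ij}|x|^2_{M_j}\le(\kappa+Kh)|w|^2_{\mathbf Q(i)},$$
with $K$ independent of $M$ and $h$.

In particular, $E=M-M_i+KhI$ is positive semidefinite for a suitable $K$, and it is bounded. Using $2\langle Ex,f\rangle\le h^{-1/2}|x|_E^2+h^{1/2}|f|_E^2$ and $\lambda_{ii}\le0$, we obtain
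$$(h^{-1}+h^{-1/2})\langle(M_i-M)x,x\rangle+2\langle Mx,f\rangle+\sum_{j\ne i}\lambda_{ij}\langle(M_j-M)x,x\rangle\le(\kappa+K\sqrt h)|w|^2_{\mathbf Q(i)}.$$

Choose a finite $h^2$-net in each $\mathcal K_i$, and round every $M_j$ to its net. This changes the left side by at most $Kh|w|^2$. Define a lift whose states are the pairs $(i,M)$ with $M$ in the net of $\mathcal K_i$. It jumps to $(i,M_i)$ at rate $h^{-1}+h^{-1/2}$, and to $(j,M_j)$ at rate $\lambda_{ij}$ for $j\ne i$. Then $\hat\Pi(i,M)=M$ is feasible at level $\kappa+K\sqrt h$. Let $h\downarrow0$. ∎

### Proof of Theorem 5.4

*Step 1. A family of systems.* Let $0<\varepsilon\le1/4$ and $0<\mu\le\varepsilon^3$. There are three kinds of regimes.

- In a *loading regime*, $\dot X=B_lu$, and the running cost is $\mu(|X|^2+|u|^2)$. The chain jumps at total rate $1$ to a uniformly chosen hub.
- A *hub* is labelled by a unit vector $a$. In coordinates $x_1=\langle a,x\rangle$ and $x_2=\langle a^\perp,x\rangle$, the dynamics are $\dot X_1=u_1/\varepsilon$ and $\dot X_2=-X_2/\varepsilon$. The running cost is $\mu X_1^2+X_2^2+|u|^2$. The chain jumps at rate $1$ to the final regime.
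- In the *final regime*, $\dot X=-X/2$, and the running cost is $|X|^2+|u|^2$.

Add a small $\lambda_0>0$ to every off-diagonal rate, with $m_0\lambda_0\le1$. The initial regime is a loading regime.

Consider the feedback $u=(-X_1,0)$ in hubs and $u=0$ elsewhere. When $\lambda_0=0$, its Lyapunov equation has a positive definite solution. This solution equals $I$ in the final regime, is at most $\varepsilon I$ in hubs, and is at most $(\varepsilon+\mu)I$ in loading regimes. By continuity, for small $\lambda_0$ the feedback is stabilizing, and
$$P\le2\varepsilon I\ \text{ outside the final regime},\qquad\tfrac12I\le P\le2I\ \text{ in the final regime}.$$
The lower bound counts only the cost before the first jump.

In a hub, consider $U_{a,s}(x)=2\varepsilon|x|^2+4y^2$, where $y=x_1-sx_2$. Assign the value $2|x|^2$ to the final regime, where it decreases at rate $2|x|^2$. When $\lambda_0=0$, the drift of $U_{a,s}$, including the jump, is
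$$4x_1u_1-4x_2^2+\frac{8y(u_1+sx_2)}\varepsilon+2|x|^2-U_{a,s}(x)\le\frac{44}{\varepsilon^2}\big(u_1^2+s^2x_2^2\big)-2\varepsilon|x|^2.\tag{7.3}$$
To check this, use
$$4x_1u_1\le\tfrac25x_1^2+10u_1^2,\qquad x_1^2\le\tfrac54y^2+5s^2x_2^2,\qquad\frac{8y(u_1+sx_2)}\varepsilon\le y^2+\frac{32(u_1^2+s^2x_2^2)}{\varepsilon^2}.$$
In both constructions below, the dissipation inequality has a margin of at least $2\varepsilon|x|^2$ in every regime. For small $\lambda_0$, this margin absorbs the additional jumps.

*Step 2. Proof of* (i). Take $\mu=\varepsilon^3$ and a single hub $a=(1,0)$. Take two loading regimes, with $B_\pm u=u_1d_\pm$ and $d_\pm=(1,\pm1)$.

In loading regime $\pm$, use the form $2U_{a,\pm1}$. In the hub, use $U_{a,\pm1}$ according to the most recent loading regime. These forms dominate $P$. By Cauchy–Schwarz, the drift in a loading regime is at most $4U_{a,\pm1}(d_\pm)u_1^2=16\varepsilon u_1^2$. Together with (7.3), this gives a storage process of level $44\varepsilon^{-2}$. Thus $\kappa^*\le44\varepsilon^{-2}$.

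Now suppose $\Pi$ solves (5.1), and let $\Pi_h$ be its value in the hub. All exit rates are at most $2$. Testing the hub inequality at $x=a$, $u=0$ gives
$$\tfrac12-2|a|^2_{\Pi_h}\le\kappa\mu.$$
Testing the loading inequalities at $x=d_\pm$, $u=(1,0)$ gives $|d_\pm|^2_{\Pi_h}\le3\kappa\mu$. Since $a=(d_++d_-)/2$, convexity gives $|a|^2_{\Pi_h}\le3\kappa\mu$. Hence $\kappa_M\ge\varepsilon^{-3}/14$. Let $\varepsilon\downarrow0$.

*Step 3. Proof of* (ii). Take $\varepsilon=1/N$ and $\mu=\varepsilon^5$. Use one loading regime with $B_l=I$, and $N$ hubs $a=(\cos(k\pi/N),\sin(k\pi/N))$, $0\le k<N$.

Put $U_a(x)=\min_{|s|\le N}U_{a,s}(x)$. This equals $2\varepsilon|x|^2$ unless $|x_2|<|x_1|/N$. For a given $x$, the exception occurs for at most one hub, and there $U_a(x)\le(2\varepsilon+4)|x|^2$. The average of $U_a(x)$ over hubs is therefore at most $6\varepsilon|x|^2$.

Along a given free pair, define $Y$ to be $12\varepsilon|X|^2$ in the loading regime and $2|X|^2$ in the final regime. During a visit to hub $a$, let $Y=U_{a,s}(X)$, with $s$ frozen at a measurable minimizer chosen on entry. Then $Y\ge|X|_P^2$. Its drift in the loading regime is at most
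$$24\varepsilon\langle X,u\rangle-6\varepsilon|X|^2\le24\varepsilon|u|^2.$$
With (7.3), this shows that $Y-44\varepsilon^{-4}\int|w|^2_{\mathbf Q}$ is a supermartingale. Optional stopping gives $\kappa_S\le44\varepsilon^{-4}$.

Finally, let $\Pi$ be any storage process of level $\kappa$, with $\kappa\mu<1/4$. In hub $a$, start from $a$, use $u=0$, and stop at the next jump. The mean waiting time is at most $1$, and the final regime is reached with probability at least $1/2$. Optional stopping and Fatou's lemma give
$$\operatorname{tr}\Pi(t)\ge|a|^2_{\Pi(t)}\ge\tfrac14-\kappa\mu.$$
By right-continuity, this holds almost surely at all times spent in hubs.

Now start from $X(0)=0$, take $u$ equal to each of the two coordinate vectors in turn, and stop at the first jump $\tau$. Its rate lies in $[1,2]$. Its destination is independent of $\tau$ and is a hub with probability at least $1/2$. Adding the two storage inequalities gives
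$$\tfrac14\big(\tfrac14-\kappa\mu\big)\le\mathbb E\big[\tau^2\operatorname{tr}\Pi(\tau)\big]\le2\kappa\mu\,\mathbb E\big[\tau+\tau^3/3\big]\le6\kappa\mu.$$
Thus $\kappa\mu\ge1/100$, and $\kappa^*\ge\varepsilon^{-5}/100$. Let $N\to\infty$. The bounds in Steps 2 and 3 also prove the last assertion of the theorem. ∎

## References

[1] H. Mei, R. Wang and J. Yong, *Turnpike property of a linear-quadratic optimal control problem in large horizons with regime switching II: Non-homogeneous cases*, arXiv preprint, August 2025.

[2] H. Mei, R. Wang and J. Yong, *Turnpike property of stochastic linear-quadratic optimal control problems in large horizons with regime switching I: Homogeneous cases*, arXiv:2506.09337.

[3] J. Sun, H. Wang and J. Yong, *Turnpike properties for stochastic linear-quadratic optimal control problems*, Chin. Ann. Math. Ser. B, 43 (2022), 999–1022.

[4] J. Sun and J. Yong, *Turnpike properties for stochastic linear-quadratic optimal control problems with periodic coefficients*, J. Differential Equations, 400 (2024), 189–229.

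[5] H. Mei, S. Rachev and R. Wang, *Turnpike property of mean-field linear-quadratic optimal control problems in infinite-horizon with regime switching*, arXiv:2511.01731.

[6] G. Goel and B. Hassibi, *Competitive control*, arXiv:2107.13657.

[7] O. Sabag, S. Lale and B. Hassibi, *Optimal competitive-ratio control*, arXiv:2206.01782.

[8] O. Sabag, G. Goel, S. Lale and B. Hassibi, *Regret-optimal LQR control*, arXiv:2105.01244.

[9] R. Buckdahn and J. Li, *Stochastic differential games and viscosity solutions of Hamilton–Jacobi–Bellman–Isaacs equations*, SIAM J. Control Optim., 47 (2008), 444–475.

[10] J. C. Willems, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Trans. Automat. Control, 16 (1971), 621–634.

[11] J.-W. Lee and G. E. Dullerud, *Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems*, SIAM J. Control Optim., 45 (2006), 1329–1358.

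[12] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli, 1 (1995), 59–79.
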